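# The Limits of Information Source Localization in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine on which networks the source of a heterogeneous infection can be located from one snapshot. For every infinite connected graph of bounded degree, we prove that the source of every heterogeneous susceptible-infected (SI) process can be located with error $o(t)$, where $t$ is the unknown duration, if and only if a geometric quantity, the bottleneck radius, grows sublinearly. When it does, a vanishing fraction of the infected nodes suffices. When it does not, some choice of infection probabilities forces an error of order $t$, even for an estimator that knows these probabilities and sees every infected node. On the lattice $\mathbb Z^D$, $D\ge2$, we also find the exact threshold for the susceptible-infected-recovered (SIR) model. Bounded error is achievable if and only if the lower bound on the infection probabilities exceeds the critical probability of oriented percolation. Above this threshold the Jordan infection center achieves bounded error from sparse observations. Below it, every estimator has worst-case error of order $t$.

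## I. Introduction

A rumor or a virus starts at one node of a network, and some time later a few infected nodes are reported. The task is to find the node where it started. Zhu and Ying [1] studied this problem when the infection probability varies from link to link. Their estimator is the Jordan infection center, which minimizes the largest distance to a reported node. They showed that its error is bounded on trees with $g_{\min}q_{\min}>1$, where $g_{\min}$ bounds the number of children and $q_{\min}$ the infection probabilities from below.

Real networks have cycles. On a tree, heterogeneity changes only the speed of the infection. With cycles it also changes the routes, and routes from different sources may merge. We ask when this destroys the information about the source, and give two exact answers.

The first concerns the topology. We characterize the bounded-degree networks on which the source of every heterogeneous SI process can be located with sublinear error. No symmetry, growth condition or local tree structure is assumed. The class includes leafless trees and hyperbolic tilings. It excludes grids, and also some expanding networks, such as the product of two regular trees.

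The second concerns the infection strength. On grids, we identify the exact value of $q_{\min}$ above which bounded error is possible. Whenever any estimator achieves bounded worst-case error there, the Jordan center does so too, without knowing the parameters.

### A. Related Works

Source detection on trees was initiated by Shah and Zaman [2]. The Jordan center was derived for the SIR model in [3], and for partial observations and other spreading models in [1], [4], [5]. Confidence sets and persistence of the center were studied in [6], [7]. These guarantees concern trees. Guarantees for Erdős–Rényi graphs were obtained in [8], [9]. We know of no earlier necessary and sufficient condition covering all bounded-degree networks.

A source that controls the spreading protocol can hide itself [10]. Closer to our lower bounds, Luo, Tay and Leng [11] use a fast path to pull the Jordan center of a tree away from the source. We also use fast paths, but our model is known to the observer and defeats every estimator.

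Several tools come from other areas. The link between oriented percolation and spreading at maximal speed is due to Durrett and Liggett [12]; see also Marchand [13]. The bottleneck radius is a variant of the divergence of geometric group theory [14], and a related property was applied to first passage percolation in [15]. The martingale in Lemma 3 is the one Aldous [16] uses to bound variances.

## II. A Heterogeneous SIR Model

Let $G$ be an infinite connected graph with degrees at most $\Delta$. We write $d$ for the hop distance, and $B(u,r)$ and $S(u,r)$ for the closed ball and the sphere. Note that $|B(u,r)|\le\Delta^{r+1}$. Paths may repeat nodes unless stated otherwise.

We use the model of [1]. At time $0$ only the source $x$ is infected. In each slot, an infected node $u$ first infects each susceptible neighbor $v$ with probability $q_{uv}$, and then recovers with probability $p_u$. All trials are independent, and a newly infected node starts acting in the next slot. The *SI model* is the case $p_u\equiv0$. A model has *strength* $q$ if all $q_{uv}\ge q$.

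Equivalently, give each directed edge an independent geometric *delay* $\tau_{uv}\in\{1,2,\dots\}$ with parameter $q_{uv}$. The edge is *usable* if $\tau_{uv}$ is at most the number of slots in which $u$ acts. An edge of delay $1$ is always usable, and in the SI model every edge is usable.

The *passage time* of a path is the sum of its delays. Let $T(u,v)$ be the least passage time of a usable path from $u$ to $v$. For sets of nodes we take the minimum. Node $v$ is infected at time $T(x,v)\ge d(x,v)$. This construction couples the infections started from all sources.

## III. Problem Formulation

At an unknown time $t$, a set $Y$ of currently infected nodes is reported. The snapshot is *complete* if all of them are reported.

Suppose that, conditionally on the whole infection process, any set of $M$ currently infected nodes misses $Y$ with probability at most $\varphi(M)$. As in [1], the sampler is *unbiased* if $\varphi(M)\to0$. It has *rate* $\sigma$ if one can take $\varphi(M)=e^{-\sigma M}$. For example, independent reports with unknown, node-dependent probabilities of at least $\sigma$ give rate $\sigma$.

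An *estimator* $\hat v$ may use $G$, $Y$ and the parameters of the model. A *Jordan center* is a node $y$ minimizing $\max_{v\in Y}d(y,v)$.

We call $G$ **localizable** if, for every $q>0$, some estimator based on the complete snapshot satisfies $d(\hat v,x)/t\to0$ in probability as $t\to\infty$, uniformly over sources and over SI models of strength $q$.

The **bottleneck radius** $\ell(r)$ is the least integer $\ell\ge0$ with the following property: for every node $u$ there are $u_1,u_2\in S(u,r)$ such that every path from $u_1$ to $u_2$ with at most $4r$ edges meets $B(u,\ell)$. Clearly $\ell(r)\le r$. Some examples follow.

- If removing any node leaves at least two infinite components, then $\ell(r)=0$. This covers leafless trees, and also the standard Cayley graph of $\mathbb Z^2*\mathbb Z$, which contains infinite grids.
- If $G$ is Gromov hyperbolic and every node lies on a bi-infinite geodesic, then $\ell(r)=O(\log r)$ [17, Prop. III.H.1.6].
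- If $G$ is a Cartesian product of two infinite graphs, then $\ell(r)\ge r/2$. Indeed, one can move one coordinate at a time while holding the other at distance at least $r/2$.

## IV. Main Results

### A. Main result 1: The localizable networks

**Theorem 1.** *An infinite connected graph of bounded degree is localizable if and only if $\ell(r)=o(r)$. More precisely:*

*(a) For every $q>0$ there is $C=C(q,\Delta)$ with the following property. For every SI model of strength $q$, every source, every $t\ge2$ and every sampler of rate $\sigma\ge\sqrt{(\log t)/t}$, the estimator of Section IV-C satisfies*
$$d(\hat v,x)\le C\,t^{3/4}\Big(\log t+\max_{r\le Ct}\ell(r)\Big)^{1/4}$$
*with probability at least $1-C/t$.*

*(b) Suppose $\delta=\limsup_r\ell(r)/r>0$ and $0<q\le\delta/(100\Delta^2)$. For every $\epsilon>0$ there is $c>0$ with the following property. For every estimator there are arbitrarily large $t$, each with a source and an SI model with $q_{uv}=q_{vu}\in\{q,1\}$, such that the complete snapshot gives*
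$$\Pr\big(d(\hat v,x)>ct\big)\ge1-\epsilon .$$

The proof has three main ideas.

1) At every node $u$, one of two fixed outgoing paths can be reached in time only through a small ball around $u$. The progress of the infection along the two paths therefore estimates how long ago it arrived near $u$. We call this estimate the age of $u$.

2) Choosing the oldest node is not enough. There may be $e^{\Theta(t)}$ candidates, and some can look much too old by chance. Where the network is voluminous, we pool many nearly independent ages. This gives a reliable anchor, joined to the source through a part of the network with small volume. Only $e^{o(t)}$ nodes are joined to the anchor in this way, and among these the individual ages can be trusted.

3) If $\ell(r)$ is of order $r$, some large ball can be encircled quickly. We add one fast lane leading out of the ball. The infection leaves by the lane and surrounds the ball before it can leave by any other route. The snapshot then does not reveal where on the lane it began.

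### B. Main result 2: The exact threshold on lattices

In oriented percolation on $\mathbb Z^D$, each edge $v\to v+e_i$ is open independently with probability $q$. Let $q_c=q_c(D)\in(0,1)$ be the critical probability for an infinite open path.

**Theorem 2.** *Let $G=\mathbb Z^D$ with $D\ge2$.*

*(a) Let $q>q_c$ and let the sampler be unbiased. For every $\epsilon>0$ there is $L=L(D,q,\varphi,\epsilon)$ such that, for every SIR model of strength $q$, every source and every $t$,*
$$\Pr\big(Y\ne\emptyset\text{ and some Jordan center is farther than }L\text{ from }x\big)\le\epsilon .$$

*(b) Let $0<q\le q_c$. There is a single SI model with $q_{uv}=q_{vu}\in\{q,1\}$ with the following property. For every $\epsilon>0$ there is a function $f(t)\to\infty$ such that, for all large $t$, every estimator that is given the model, the complete snapshot and $t$ satisfies*
$$\sup_x\Pr\big(d(\hat v,x)>f(t)\big)\ge1-\epsilon .$$
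*If $q<q_c$, one can take $f(t)=ct$ with $c>0$.*

Part (a) follows the strategy of [1], with oriented clusters in place of one-time-slot subtrees. Every orthant contains a reported node at distance $t-O(1)$ from the source. For part (b), we show that an infection using ordinary edges falls arbitrarily far behind a fast lane. The lane uses this lead to turn around in two stages and encircle the source.

### C. The Two-Stage Algorithm

All choices and ties are resolved by fixed rules. If $Y=\emptyset$, the output is arbitrary.

1) **Scales.** Let $r$ be the least power of two with $r\ge\max\{2,\,8\operatorname{diam}(Y)/q\}$. Put
$$\ell=\ell(r),\qquad\lambda=\Big\lceil4q^{-3/2}\sqrt{r(\ell+\log r)}\Big\rceil .$$

2) **Ages.** For each node $u$, take $u_1,u_2$ from the definition of $\ell(r)$. Fix shortest paths $\gamma_u^1,\gamma_u^2$ from $u$ to these nodes, called the *probes* of $u$. With $\rho(u,v)=\mathbb E\,T(u,v)$ and $\max\emptyset=0$, define
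$$a(u)=\min_{i=1,2}\ \max\{\rho(u,v):v\in\gamma_u^i\cap Y\}.$$

3) **First stage.** A node $w$ is *thick* if $B(w,\lambda)$ contains a set $N(w)$ of $r^3$ nodes at pairwise distances greater than $2\ell$. Otherwise it is *thin*. For thick $w$, put $\bar a(w)=\min_{u\in N(w)}a(u)$. The *anchor* $w^*$ maximizes $\bar a$. If no thick node has $\bar a>0$, let $w^*$ be any node of $Y$.

4) **Second stage.** Write $y\to w$ if some path from $y$ has at most $r$ edges, has only thin nodes except possibly its last, and ends in $B(w,7\lambda/q)$. Output a node $\hat v$ that maximizes $a(y)$ over $\{y:y\to w^*\}$.

Only finitely many nodes have positive age, and $w^*\to w^*$, so the algorithm is well defined.

### D. Discussion: Robustness

In both theorems, sparse and complete snapshots lead to the same criterion. On lattices, knowing the parameters and the duration does not move the threshold either.

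Theorem 1(a) is a statistical guarantee. Its estimator uses the infection probabilities, and we do not claim that it is computationally efficient or that the exponent $3/4$ is optimal. Some restriction on recovery is necessary in Theorem 1: with arbitrary recovery and small $q$, no network admits sublinear error. This is proved at the end of Section V-B.

## V. Proofs

We use the following published results.

- **Finner's inequality** [18]. Suppose each event $O_j$ depends on a subset of a finite family of independent variables, and each variable belongs to at most $m$ of these subsets. Then $\Pr(\bigcap_jO_j)\le\prod_j\Pr(O_j)^{1/m}$.
- **The BK inequality** [19]. In independent percolation, the probability that increasing events occur on disjoint edge sets is at most the product of their probabilities.
- **Oriented percolation.** For $q<q_c$, the probability of an open oriented path of length $n$ from the origin decays exponentially in $n$ [20], [21]. For $q=q_c$, there is almost surely no infinite open oriented path [22], [23, Thm. 1 and end of Sec. 4].

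### A. Proof of Theorem 1(a)

Here $C$ denotes constants depending only on $q$ and $\Delta$. By enlarging $C$, we may assume that $t$ is large.

Fix a shortest path from $x$ with $n=\lfloor qt/2\rfloor$ edges. It is entirely infected by time $t$, except with probability at most $\Pr(\mathrm{Bin}(t,q)<n)$. Its first and last $\lfloor n/4\rfloor$ nodes then each contain a report, except with probability $2e^{-\sigma\lfloor n/4\rfloor}$. Hence, with probability at least $1-C/t$, we have $qt/8\le\operatorname{diam}(Y)\le2t$, and so
$$t\le r\le32t/q .$$
This range contains boundedly many powers of two. By a union bound, it suffices to analyze the algorithm with one such $r$ fixed in advance, and to prove that
$$d(\hat v,x)\le C\sqrt{r\lambda}\quad\text{with probability at least }1-C/r.\tag{1}$$

Whenever $Y\ne\emptyset$, we have $d(x,w^*)\le t+r+\lambda$ and $d(w^*,\hat v)\le r+7\lambda/q$. Since $\lambda\le Cr$, this gives (1) if $3\lambda/q\ge t$. We therefore assume $3\lambda/q<t$. Then
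$$\ell/q\le\lambda\le r,\qquad e^{-q^3\lambda^2/(2r)}\le r^{-8},\qquad e^{-\sigma\lambda}\le t^{-4}\le Cr^{-4}.\tag{2}$$

**Lemma 3 (Concentration).** *Let $A$ be a finite nonempty set, let $A^+$ be $A$ together with its neighbors, and put $\rho(A,v)=\mathbb E\,T(A,v)$.*

*(i) We have $\rho(A,v)-1/q\le\rho(A^+,v)\le\rho(A,v)$.*

*(ii) If $d(A,v)\le2r$ and $\zeta>0$, then $\Pr\big(T(A,v)\le\rho(A,v)-\zeta\big)\le e^{-q^3\zeta^2/(2r)}$. For $\zeta\le r$, the same bound holds for $\Pr\big(T(A,v)\ge\rho(A,v)+\zeta\big)$.*

*Proof.* (i) The second inequality is clear, and we may assume $v\notin A$. Choose an optimal path from $A^+$ to $v$ that meets $A^+$ only at its first node $u$. Then $u\notin A$. The choice can be made using only the delays of edges whose head is outside $A^+$. Prepend an edge from $A$ to $u$. Given those delays, this edge has expected delay at most $1/q$.

(ii) Write $T=T(A,v)$, and let $I_n$ be the infected set at time $n$ when $I_0=A$. By the Markov property,
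$$M_n=\mathbb E[T\mid I_0,\dots,I_n]=\min\{n,T\}+\rho(I_n,v).$$
Since $I_n\subseteq I_{n+1}\subseteq I_n^+$, part (i) shows that the increments of this martingale lie in $[1-1/q,\,1]$. The Azuma–Hoeffding inequality gives
$$\Pr\big(\pm(M_n-M_0)\ge\zeta\big)\le e^{-2q^2\zeta^2/n}.$$
Take $n=\lceil M_0\rceil+r\le4r/q$. If $T\le M_0-\zeta$, then $M_n=T$. If $T\ge M_0+\zeta$ and $\zeta\le r$, then $M_n\ge M_0+\zeta$. ∎

**Lemma 4 (Ages are not too small).** *Let $\theta$ be a stopping time of the infection. On $\{\theta\le t\}$, let $w$ be a node infected by time $\theta$ and let $u\in B(w,\lambda)$, both determined by the history up to $\theta$. Then*
$$\Pr\big(\theta\le t,\ a(u)<t-\theta-3\lambda/q\big)\le Cr^{-4}.$$

*Proof.* Condition on the history up to $\theta$. The subsequent infection dominates a fresh infection started from $w$. Every node $v$ on a probe of $u$ has $d(w,v)\le2r$. By Lemma 3 and (2), except with probability $2(r+1)r^{-8}$, every such $v$ is infected by time
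$$\theta+\rho(w,v)+\lambda\le\theta+\rho(u,v)+2\lambda/q .$$

Put $t'=t-\theta-2\lambda/q$. If $t'\le\lambda/q$ there is nothing to prove, since $a(u)\ge0$. Otherwise, consider $\rho(u,\cdot)$ along either probe. It starts at $0$, changes by at most $1/q$ per step, and ends at a value at least $r>t'$. So it first exceeds $t'$ after more than $\lambda$ steps.

The $\lambda$ preceding nodes satisfy $t'-\lambda/q<\rho(u,v)\le t'$, and are therefore infected by time $t$. One of them is reported, except with probability $e^{-\sigma\lambda}$. Applying this to both probes and using (2) proves the lemma. ∎

**Lemma 5 (Ages are not too large).** *For every node $u$ and every $\zeta\ge2\lambda$ there is an event $O_u(\zeta)$ with the following properties.*

*(i) If $O_u(\zeta)$ fails and $a(u)>0$, then $T(x,B(u,\ell))\le\min\{t,\ t-a(u)+\zeta\}$.*

*(ii) $\Pr(O_u(\zeta))\le(r+1)e^{-q^3\zeta^2/(8r)}$.*

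*(iii) For every thick $w$, $\Pr\big(\bigcap_{u\in N(w)}O_u(2\lambda)\big)\le2^{-r^2/2}$.*

*Proof.* Call a probe of $u$ *shielded* if every path with at most $r$ edges from $x$ to that probe meets $B(u,\ell)$. At least one probe is shielded. Otherwise, take an offending path to each probe, extend each outward along its probe, and join the two at $x$. This connects $u_1$ to $u_2$ with at most $4r$ edges while avoiding $B(u,\ell)$, a contradiction. Fix a shielded probe $\gamma_u$.

For each $v\in B(x,r)$, fix a shortest path $g(v)$ from $x$ to $v$. The *shadow* of $u$ is the deterministic set
$$H_u=\{v\in B(x,r):g(v)\text{ meets }B(u,\ell)\}.$$
Let $O_u(\zeta)$ be the event that, for some $v\in\gamma_u$, there is a path from $B(u,\ell)$ to $v$ that has passage time at most $\rho(u,v)-\zeta$ and whose nodes after the first lie in $H_u$.

(i) Some reported $v\in\gamma_u$ has $\rho(u,v)\ge a(u)$. An optimal path $\pi$ from $x$ to $v$ has at most $t\le r$ edges, so it meets $B(u,\ell)$. Let $b$ be its last node in this ball. Then $T(x,b)\le t$.

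Every later node $v'$ of $\pi$ lies in $H_u$. Otherwise, $g(v')$ followed by the rest of $\pi$ would contradict the shielding. Since $O_u(\zeta)$ fails, the part of $\pi$ from $b$ to $v$ takes time greater than $a(u)-\zeta$. Hence $T(x,b)\le t-a(u)+\zeta$.

(ii) Iterating Lemma 3(i) and using (2) gives
$$\rho(B(u,\ell),v)\ge\rho(u,v)-\ell/q\ge\rho(u,v)-\zeta/2 .$$
Apply Lemma 3(ii) to each of the $r+1$ nodes of $\gamma_u$.

(iii) The event $O_u(2\lambda)$ depends only on the delays of edges with head in $H_u$. By (ii) and (2), its probability is at most $1/2$. The balls $B(u,\ell)$, $u\in N(w)$, are disjoint, and each $g(v)$ has at most $r+1$ nodes. So each node lies in at most $r+1$ of these shadows. Finner's inequality bounds the probability by $2^{-r^3/(r+1)}\le2^{-r^2/2}$. ∎

We now prove (1).

**Step 1: There are few candidates.** If $w$ is thin, a maximal subset of $B(w,\lambda)$ with pairwise distances greater than $2\ell$ has fewer than $r^3$ nodes. Therefore
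$$|B(w,\lambda)|\le r^3\Delta^{2\ell+1}\le e^{C\lambda^2/r}.$$
A path of thin nodes with at most $r$ edges splits into at most $2r/\lambda$ pieces of at most $\lambda$ edges. Given one end, there are thus at most $e^{C\lambda}$ possibilities for the other. A ball of radius $7\lambda/q+1$ also has at most $e^{C\lambda}$ nodes.

So the relation $\to$ links each node to at most $e^{C\lambda}$ nodes in either direction. It follows that the deterministic set
$$Z=\{y:\ x\to w\text{ and }y\to w\text{ for some }w\}$$
satisfies $|Z|\le e^{C\lambda}$.

**Step 2: Three likely events.** Let $\theta$ be the first time at which a thick node is infected, and let $w^\circ$ be such a node. Put $\theta=\infty$ if there are no thick nodes. Put $\zeta_0=C_0\sqrt{r\lambda}$, where $C_0\ge2$ is a large constant.

- **Event 1:** $a(x)\ge t-3\lambda/q$, and if $\theta\le t$ then $\bar a(w^\circ)\ge t-\theta-3\lambda/q$.
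- **Event 2:** every thick $w\in B(x,3r)$ has a node $u\in N(w)$ for which $O_u(2\lambda)$ fails.
- **Event 3:** $O_y(\zeta_0)$ fails for every $y\in Z$.

Apply Lemma 4 to $x$ at time $0$, and to each node of $N(w^\circ)$ at time $\theta$. This shows that Event 1 fails with probability at most $C(r^3+1)r^{-4}$.

By Lemma 5, Event 2 fails with probability at most $\Delta^{3r+1}2^{-r^2/2}$, and Event 3 with probability at most $e^{C\lambda}(r+1)e^{-q^3C_0^2\lambda/8}$. Since $\lambda\ge\log r$, the total is at most $C/r$ for large $C_0$. From now on, assume that all three events occur.

**Step 3: The source is a candidate.** We claim that
$$T(x,B(w^*,2\lambda))\le\min\{t,\ \theta+5\lambda/q\}.\tag{3}$$

First suppose that some thick node has $\bar a>0$. Then $w^*$ is thick and lies in $B(x,3r)$. Event 2 and Lemma 5(i) give
$$T(x,B(w^*,2\lambda))\le\min\{t,\ t-\bar a(w^*)+2\lambda\}.$$
If $\theta>t$, this proves (3). If $\theta\le t$, use $\bar a(w^*)\ge\bar a(w^\circ)$ and Event 1.

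Now suppose that no thick node has $\bar a>0$. Then $w^*\in Y$, so $T(x,w^*)\le t$. Event 1 gives $t\le\theta+3\lambda/q$, so (3) holds again.

Follow an optimal path from $x$ to $B(w^*,2\lambda)$. It has at most $t\le r$ edges. Stop at its first thick node, or at its end if there is none. A thick node is reached no earlier than time $\theta$, so by (3) at most $5\lambda/q$ edges remain. The stopped path therefore ends in $B(w^*,7\lambda/q)$, and $x\to w^*$.

**Step 4: The output is close to the source.** Step 3 implies $\hat v\in Z$ and
$$a(\hat v)\ge a(x)\ge t-3\lambda/q>0 .$$
By Event 3 and Lemma 5(i),
$$d(x,\hat v)\le\ell+T(x,B(\hat v,\ell))\le\ell+3\lambda/q+\zeta_0\le C\sqrt{r\lambda}.$$
This proves (1), and with it Theorem 1(a). ∎

### B. Proof of Theorem 1(b)

Both lower bounds use one construction. A **funnel** consists of:

- a node $o$ and integers $0<k<R$;
- a finite connected subgraph $F$ containing every node of $S(o,R)$;
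- a shortest path $\Gamma$ of $G$ that lies in $F$ and starts at a node $z\in S(o,k)$;
- a set $X\subseteq B(o,k)$ of nodes of $F$.

Writing $d_F$ for the distance within $F$, we require two conditions.

(F1) $d_F(x,g)=d(x,g)=d(x,z)+d(z,g)$ for all $x\in X$ and $g\in\Gamma$.

(F2) Every edge of $F$ with exactly one end in $B(o,k)$ has its other end on $\Gamma$.

An SI model *contains* the funnel if its infection probabilities are $1$ on the edges of $F$, and $q$ on all other edges within $B(o,R)$.

A *leak* is a self-avoiding path within $B(o,R)$ that starts in $B(o,k)$, uses no edge of $F$, ends at a node $u$ of $F$ outside $B(o,k)\cup\Gamma$, and has passage time at most $\max_{x\in X}d_F(x,u)$.

**Lemma 6 (Funnels hide the source).** *There is an integer $C_1=C_1(q,\Delta)$ with the following property. Suppose the model contains a funnel and $t'\ge C_1R$. Observe the infection from each $x\in X$ at time $t'+d(x,z)$. Then all these complete snapshots coincide, except with probability at most $\eta=\Pr(\text{there is a leak})+2^{-R}$.*

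*Consequently, suppose $X$ contains $M$ nodes at pairwise distances greater than $2f$. For any estimator that is a function of the model and the snapshot, one of these sources satisfies $\Pr(d(\hat v,x)\le f)\le1/M+\eta$.*

*Proof.* Suppose there is no leak. Let $x\in X$ and $v\notin B(o,R)$, and take an optimal path from $x$ to $v$. It crosses $S(o,R)$, so it has a first node $u$ that lies in $F$ and outside $B(o,k)$. Up to $u$ the path stays in $B(o,R)$. Let $u'$ be its last node in $B(o,k)$ before $u$.

Assume $u\notin\Gamma$. The nodes strictly between $u'$ and $u$ are not in $F$. Together with (F2), this shows that the segment from $u'$ to $u$ uses no edge of $F$. Since the segment is not a leak, $T(x,u)>d_F(x,u)$. This is impossible, because the edges of $F$ have delay $1$.

Hence $u\in\Gamma$, and (F1) gives
$$T(x,v)=d(x,z)+d(z,u)+T(u,v)\ge d(x,z)+T(z,v).$$
The reverse inequality is the triangle inequality. So outside $B(o,R)$, every snapshot agrees with $\{v:T(z,v)\le t'\}$.

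All nodes of $B(o,R)$ are within distance $2R$ of $z$. They all satisfy $T(z,v)\le t'$, except with probability at most
$$\Delta^{R+1}\Pr(\mathrm{Bin}(t',q)<2R)\le2^{-R}$$
for large $C_1$. In that case every snapshot contains $B(o,R)$.

Finally, when the snapshots coincide, the estimate is within distance $f$ of at most one of the $M$ sources. ∎

To prove Theorem 1(b), let $r\to\infty$ along a sequence with $\ell(r)/r\to\delta$. Put $n=\ell(r)-1$, $k=\lfloor n/2\rfloor$ and $R=r$. For large $r$, we have $k\ge\delta r/3$.

By the minimality of $\ell(r)$, there is a node $o$ such that any two nodes of $S(o,r)$ are joined by a path that has at most $4r$ edges and avoids $B(o,n)$. Fix a shortest path $\gamma_0,\dots,\gamma_r$ from $o$ to $S(o,r)$. Let $F$ be its union with one such avoiding path from $\gamma_r$ to each node of $S(o,r)$. Put
$$X=\{\gamma_0,\dots,\gamma_k\},\qquad z=\gamma_k,\qquad\Gamma=(\gamma_k,\dots,\gamma_r).$$
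Conditions (F1) and (F2) hold, and $d_F(x,u)\le5r$ for all $x\in X$ and $u\in F$. Give the edges of $F$ probability $1$, and all other edges probability $q$.

A leak ends outside $B(o,n)$, so it has at least $k$ edges. Its first $k$ edges have total delay at most $5r$. A union bound gives
$$\Pr(\text{there is a leak})\le\Delta^{2k+1}\binom{5r}{k}q^k\le\Delta\Big(\frac{15e\Delta^2q}{\delta}\Big)^k\le\Delta2^{-k}.$$

Apply Lemma 6 with $M=\lceil2/\epsilon\rceil$, $f=\lfloor k/M\rfloor/3$ and $t'=C_1r$. All observation times $t$ lie in $[C_1r,(C_1+1)r]$, so $f\ge ct$ for some $c>0$ and all large $r$ in the sequence. This proves (b). Parts (a) and (b) together give the stated equivalence. ∎

**Remark (arbitrary recovery).** On any $G$, take $p_u\equiv1$ and $q<1/\Delta$. Use infection probability $1$ along a shortest path $\gamma_0,\dots,\gamma_{4k}$, and $q$ elsewhere. Every usable edge now has delay $1$. Put $X=\{\gamma_0,\dots,\gamma_k\}$ and $z=\gamma_k$.

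Except with probability $(k+1)(\Delta q)^k$, no self-avoiding usable path of $k$ edges, none of them on $\gamma$, starts in $X$. Then every optimal path from $x\in X$ with at least $2k$ edges meets $\{\gamma_k,\dots,\gamma_{4k}\}$. So $T(x,v)=d(x,z)+T(z,v)$ whenever $2k\le T(x,v)<\infty$.

Since $T(x,v)$ and $T(z,v)$ differ by at most $k$, the snapshot at time $3k+d(x,z)$ is the nonempty set $\{v:T(z,v)=3k\}$ for every $x\in X$. The worst-case error is therefore linear on every network.

### C. Proof of Theorem 2(a)

Assume $x=0$ and, by lowering $q$ if necessary, $q<1$. Write $|v|$ for the $\ell^1$ norm, and put $\Lambda_n=[-n,n]^D\cap\mathbb Z^D$.

Declare the directed edges *open* independently with probability $q$, coupled edge by edge so that every open edge has delay $1$. The law of the open edges does not depend on the model. For $s\in\{\pm1\}^D$, an *$s$-path* is a path whose steps belong to $\{s_1e_1,\dots,s_De_D\}$. Let $\beta>0$ be the probability that a given node starts an infinite open $s$-path. Fix $s$ and $\eta>0$.

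**Step 1: Going around a box.** For $\|w\|_\infty=n$, let $E(w)$ be the event that some infinite open path from $w$ avoids $\Lambda_{n-1}$ and is eventually an $s$-path. We claim that $\Pr(E(w))\ge\beta^2$.

Choose $i$ with $|w_i|=n$. Let $s'$ agree with $s$, except that $s_i'$ is the sign of $w_i$. Every $s'$-path from $w$ avoids $\Lambda_{n-1}$. Put
$$H=\{v:s_jv_j\ge n\text{ for some }j\ne i\}.$$
An infinite $s'$-path that misses $H$ is eventually straight, and almost surely no such path is open. So with probability at least $\beta$, an open $s'$-path leads from $w$ to $H$.

This event and a choice of entrance node depend only on edges with tail outside $H$. All $s$-paths from the entrance node stay in $H$, which is disjoint from $\Lambda_{n-1}$. An infinite open one exists with conditional probability $\beta$. This proves the claim.

**Step 2: A surviving infection finds an infinite open $s$-path early.** We show that there is $b=b(D,q,\eta)$ such that, with probability at least $1-\eta$, one of the following holds:

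- (A) no node outside $B(0,b)$ is ever infected;
- (B) some node $w$ with $T(0,w)\le b$ starts an infinite open $s$-path.

Choose $J$ with $(1-\beta^2/2)^J\le\eta/3$. Approximating by cylinder events, choose inductively $1=n_1<\dots<n_{J+1}$ and events $E'(w)$ for $\|w\|_\infty=n_j$, $j\le J$. We require that $E'(w)$ depend only on which edges with tail in $\Lambda_{n_{j+1}-1}\setminus\Lambda_{n_j-1}$ are open, and that
$$\sum_{\|w\|_\infty=n_j}\Pr\big(E(w)\,\triangle\,E'(w)\big)\le\min\{\beta^2/2,\ \eta/(3J)\}.$$

Let $w_j$ be the first infected node with $\|w_j\|_\infty=n_j$, if there is one, with ties broken by a fixed rule. It is determined by the recovery times and outgoing edges of the nodes in $\Lambda_{n_j-1}$. These variables also determine the events $E'(w_i)$ for $i<j$. Given these variables, if $w_j$ exists, then $E'(w_j)$ has probability at least $\beta^2/2$. Hence
$$\Pr\big(w_J\text{ exists and no }E(w_j)\text{ occurs}\big)\le2\eta/3 .$$

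Each $T(0,w_j)$ is at most the sum of the delays of all edges with tail in $\Lambda_{n_J}$. This sum has mean at most $2D|\Lambda_{n_J}|/q$. Also, only finitely many events $E(w)$ are involved. So we can choose $b\ge Dn_J$ such that, except with probability $\eta/3$, the sum is at most $b/2$, and every one of these events that occurs has a witness that becomes an $s$-path within $b/2$ steps. If (A) fails then $w_J$ exists, and (B) follows.

**Step 3: A report near the front.** Suppose (B) holds and $t\ge b$. Let $V_t(w)$ be the set of nodes $v$ with $\langle s,v\rangle=t$ that can be reached from $w$ by open $s$-paths.

If $|V_t(w)|\le M$, then $V_{t+1}(w)$ is empty with conditional probability at least $(1-q)^{DM}$. Therefore, for each fixed $w$, we have $|V_t(w)|\to\infty$ almost surely on the event that $w$ starts an infinite open $s$-path. This statement concerns only the open edges, and $w$ lies in the finite set $B(0,b)$. The convergence in probability is thus uniform over models.

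Take an open $s$-path from $w$ to $v\in V_t(w)$. Along it, $T(0,\cdot)$ starts at a value at most $t$, ends at a value at least $t$, and increases by at most one per step. So the path contains a node $v'$ with $T(0,v')=t$. This node is in the infected state at time $t$, whatever its recovery probability. Moreover,
$$t=T(0,v')\le b+\langle s,v'-w\rangle\le\langle s,v'\rangle+2b,$$
and hence $|v-v'|\le2b$.

Thus at least $|V_t(w)|/|B(0,2b)|$ currently infected nodes $v'$ satisfy $\langle s,v'\rangle\ge t-2b$. The sampler is unbiased. So for $t\ge t_0(D,q,\varphi,\eta)$, the probability that (B) holds and none of these nodes is reported is at most $\eta$.

**Step 4: The Jordan center.** Take $\eta=\epsilon/2^{D+1}$ and a union bound over $s$. For $t\ge t_0$, with probability at least $1-\epsilon$, either (A) holds or every $s$ has a reported node $v_s$ with $\langle s,v_s\rangle\ge t-2b$.

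Let $y$ be a Jordan center. In the first case, $y$ is within distance $b$ of a reported node, so $|y|\le2b$. In the second case, choose $s$ with $\langle s,y\rangle=-|y|$. Since $Y\subseteq B(0,t)$,
$$t\ge|v_s-y|\ge\langle s,v_s-y\rangle\ge t-2b+|y|,$$
so again $|y|\le2b$. For $t<t_0$, we always have $|y|\le2t_0$. Take $L=2\max\{b,t_0\}$. ∎

### D. Proof of Theorem 2(b)

Consider the homogeneous SI model with parameter $q$, and call an edge open if its delay is $1$. Let $W(a,b)$ be the event that some self-avoiding path from $B(0,a)$ to a node $v$ with $|v|\ge b$ has passage time at most $|v|+5a$.

**Lemma 7 (Ordinary edges fall behind).** *If $q\le q_c$, then $\Pr(W(a,b))\to0$ as $b\to\infty$, for every $a$. If $q<q_c$, there is an integer $K\ge2$ such that $\Pr(W(a,Ka))\to0$ as $a\to\infty$.*

*Proof.* Call a step *good* if it is open and increases $|\cdot|$, and *bad* otherwise. Along a path, consider the elapsed time minus the current norm. A good step leaves this quantity unchanged, and a bad step increases it by at least $1$.

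On a path witnessing $W(a,b)$, the quantity starts at $-a$ or more and ends at $5a$ or less. So there are at most $6a$ bad steps. Each run of good steps is an open $s$-path for some $s$.

The events $W(a,b)$ decrease in $b$. If all of them occur, König's lemma gives an infinite self-avoiding path with at most $6a$ bad steps. Its tail is an infinite open $s$-path. This has probability zero for $q\le q_c$, which proves the first claim.

For $q<q_c$, exponential decay gives $\alpha>0$ such that
$$\chi=\sum_ve^{\alpha|v|}\Pr(\text{an open }s\text{-path leads from }0\text{ to }v\text{ for some }s)<\infty .$$
The good runs of a witnessing path are edge-disjoint and have total length at least $b-7a$. Summing over their endpoints and using the BK inequality,
$$\Pr(W(a,b))\le|B(0,a)|\sum_{j=0}^{6a}(2D)^j\chi^{j+1}e^{-\alpha(b-7a)}.$$
For $b=Ka$ and large $K$, the right side tends to zero. ∎

**Step 1: A lattice funnel.** Take integers $0<k<n<m<R$ and $o=0$. Put
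$$z=ke_1,\qquad\Gamma=(ke_1,\dots,ne_1),\qquad X=\{(-i,k-i,0,\dots,0):0\le i\le k\}.$$

For each $u=(u_1,u')\in S(0,R)$, where $u'\in\mathbb Z^{D-1}$, we define a path $P_u$. It begins with the segment from $0$ to $ne_1$. If $u_1\ge n$, it continues to $u$ along a shortest path, and every step increases the norm.

If $u_1<n$, first choose $w'\in\mathbb Z^{D-1}$. When $|u'|\ge m$, put $w'=u'$. Otherwise, take $w'$ with $|w'|=m$ and $|w'-u'|=m-|u'|$. Then continue along three shortest paths:

1) From $(n,0)$ to $(n,w')$. Every step increases the norm.

2) From $(n,w')$ to $(u_1,w')$. The norm stays at least $m$, and at most $n$ steps decrease it.

3) From $(u_1,w')$ to $u$. The norm stays at least $R$, and there are at most $m$ steps.

Let $F$ consist of all paths $P_u$ and all edges within $B(0,k)$. Conditions (F1) and (F2) hold, and $d(x,z)=2k$ for every $x\in X$.

**Step 2: Leaks are unlikely.** A path from $0$ to $v$ has length $|v|$ plus twice its number of norm-decreasing steps. Let $v$ be a node of $F$ outside $B(0,k)\cup\Gamma$. By Step 1, one of the following holds for all $x\in X$:

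- $|v|\ge n$ and $d_F(x,v)\le|v|+k$;
- $|v|\ge m$ and $d_F(x,v)\le|v|+k+2n$;
- $|v|\ge R$ and $d_F(x,v)\le|v|+k+2n+2m$.

A leak uses only edges of parameter $q$. Therefore, in any model containing the funnel,
$$\Pr(\text{there is a leak})\le\Pr(W(k,n))+\Pr(W(n,m))+\Pr(W(m,R)).\tag{4}$$

**Step 3: One model for all times.** Put $k_j=2^j$. By Lemma 7, we can choose successively $n_j$, $m_j$ and $R_j$, with $R_j$ increasing in $j$, so that the right side of (4) tends to zero. If $q<q_c$, we choose
$$(n_j,m_j,R_j)=(Kk_j,\,K^2k_j,\,K^3k_j).$$
Translate the funnels so that the sets $F_j\cup B(o_j,R_j)$ are pairwise disjoint. Give every edge of every $F_j$ probability $1$, and all other edges probability $q$. This model contains all the funnels.

For large $t$, let $j$ be the largest index with $(C_1+2)R_j\le t$. Apply Lemma 6 to the $j$th funnel, with
$$t'=t-2k_j,\qquad M=\lceil2/\epsilon\rceil,\qquad f(t)=\lfloor k_j/M\rfloor/2 .$$
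All its sources are observed at the same time $t$, so the conclusion also applies to estimators that know $t$.

As $t\to\infty$, we have $j\to\infty$, so $f(t)\to\infty$ and $\eta\to0$. If $q<q_c$, then $k_j\ge t/\big(2(C_1+2)K^3\big)$, and so $f(t)\ge ct$ for large $t$. ∎

## VI. Conclusion

On a bounded-degree network, the source of every heterogeneous SI infection can be located with sublinear error exactly when the bottleneck radius is sublinear. On lattices, bounded worst-case error in the SIR model is possible exactly above the oriented percolation threshold, where the Jordan center attains it. Sparse observations suffice in both cases. The optimal rate in Theorem 1(a) and the growth rate of the error at $q=q_c$ remain open.
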